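\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{A Short Derivation of Half-Duplex Outage Correlation in Framed Slotted ALOHA with a Corrected Covariance Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finitely many half-duplex nodes which broadcast by framed slotted ALOHA over independently fading channels, with positive noise and a decoding threshold of at least one. The main theorem of Schneider and Frey (2020) expresses the covariance of successful reception on any two links. Its proof distinguishes the ways in which the links can share nodes. We replace it by one short calculation which sums over pairs of slots. Part (a) of the theorem is obtained as printed. Part (b) is obtained as printed for opposite links and for links with a common receiver. For the other pairs of links we show that the printed part (b) is false, and we prove the correct formula under the same hypotheses. Under Nakagami fading with bounded integer shape parameters, each covariance can then be evaluated in time linear in the number of nodes.
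\end{abstract}

\section{Introduction}
Distributed control over a wireless network has to cope with lost packets. Under random media access these losses are dependent even if all channels fade independently, because one node's choice of slot affects many links. The mean square performance of average consensus depends on the resulting covariances.

Schneider and Frey \cite[Theorem~1]{SF} treat these covariances for a fixed deployment under framed slotted ALOHA. They condition on the event that neither receiver uses the slot of its transmitter. The conditional distribution of the slots then depends on which end points of the two links coincide. Their proof therefore tabulates six link configurations and runs through several pages of nested sums, with five separate cases for part~(b).

In this work we make the half-duplex constraint part of the success indicator of a single slot. A link indicator becomes a sum over all slots, and by symmetry a product of two such sums has just two kinds of terms. All we need to know about the protocol is the distribution of the sets of nodes in slots $1$ and $2$, which does not depend on the links. The complete proof is Appendix~\ref{app:main}. It uses linearity of expectation, independence and counting, and it cites no other result.

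We keep the hypotheses of \cite{SF}, namely arbitrary independent received powers, noise $N>0$ and threshold $\theta\ge1$, and we determine every quantity in their theorem. However, \emph{part (b) of that theorem is false as printed} for links without a common node and for two-hop paths. In a four-node example the printed covariance is $8/729$, while the true one is $-10/729$. For these configurations we prove a corrected formula, and for all others the printed one.

Section~\ref{sec:related} names the sources of our ingredients and Section~\ref{sec:model} fixes the model. Section~\ref{sec:corr} contains the covariance theorem and its Nakagami specialization. Section~\ref{sec:consensus} recalls how the covariances enter the consensus bounds, and Section~\ref{sec:conclusion} concludes. Proofs and counterexamples are in the Appendix.

\section{Related work}\label{sec:related}
For nodes drawn from a point process, correlation of interference and outage is analyzed in \cite{GH,Schilcher,Talarico}. For a fixed deployment, Torrieri and Valenti \cite{TV} give the outage probability of one link under Nakagami fading. An exact combinatorial analysis of framed ALOHA with capture appears in \cite{WEM}.

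The closest work is \cite{SF}. We know of no other proof of its covariance theorem and of no earlier correction. We reuse two of its observations and prove them again: success events which involve disjoint sets of channels are independent, and a receiver cannot decode two packets in one slot. Our sets of transmitters correspond to its macro states. A sum over slots also occurs there, in the definition of the full-duplex indicator, but is reduced at once to the term of the chosen slot. Our simplification comes from keeping this sum and moving the half-duplex constraint into its terms.

Computing second moments from pairs of indicators is a classical method, cf.\ \cite[Ch.~IX]{Feller}. Success probabilities indexed by the set of active transmitters, possibly including the receiver, are used for instance in \cite{Pappas}. Expressing Nakagami success probabilities by derivatives of a Laplace transform is also well known, see e.g.\ \cite{GHcluster}.

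\section{Definitions and model assumptions}\label{sec:model}
\subsection{Notation}
Let $\Nn=\{1,\dots,n\}$. The letters $A,B$ always stand for subsets of $\Nn$. We write $\delta_{ij}$ for the Kronecker delta, $\ind(C)$ for the indicator of an event $C$, and $\E[U;C]$ for $\E[U\ind(C)]$. We set $0^0=1$. The Euclidean norm and its operator norm are both written $\norm{\cdot}$. The all-ones vector is $\one$, and $\Pi=I_n-\one\one^T/n$.

\subsection{Physical layer and slot model}
The model is that of \cite{SF}. There are $n\ge3$ nodes $u_1,\dots,u_n$. For $i\ne j$, node $u_j$ receives the signal of $u_i$ with a finite random power $P_{ij}\ge0$. Each node $u_\nu$ transmits once per frame, in a slot $S_\nu$ which is uniform on $\{1,\dots,m\}$. All powers and slots are mutually independent. The distributions of the powers are arbitrary, so positions and path loss need not be specified.

Given the noise $N>0$ and the threshold $\theta\ge1$, the full-duplex and half-duplex success indicators of the link $u_iu_j$ are
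\begin{align*}
X_{ij}&=\ind\Big(P_{ij}\ge\theta\Big(N+\sum_{\nu\ne i,j}\delta_{S_\nu S_i}P_{\nu j}\Big)\Big),\\
Y_{ij}&=\ind(S_i\ne S_j)\,X_{ij}.
\end{align*}
For $m=1$ every $Y_{ij}$ vanishes, so we take $m\ge2$.

\section{Outage correlation by summing over slots}\label{sec:corr}
Consider one slot in which exactly the nodes of $A$ transmit. If $i\in A$ and $j\notin A$, put
\[
F_{ij}(A)=\ind\Big(P_{ij}\ge\theta\Big(N+\sum_{\nu\in A\setminus\{i\}}P_{\nu j}\Big)\Big),
\]
and put $F_{ij}(A)=0$ otherwise. Then $p_{ij}(A):=\E F_{ij}(A)$ is the probability of half-duplex success in that slot. For two links $u_iu_j$ and $u_ku_l$, let $K=\Nn\setminus\{j,l\}$ and
\begin{align}
\Phi&=\sum_{A\subseteq K}(m-1)^{|K|-|A|}\,p_{ij}(A)\,p_{kl}(A),\label{eq:Phi}\\
\Psi&=\sum_{A\cap B=\emptyset}(m-2)^{n-|A|-|B|}\,p_{ij}(A)\,p_{kl}(B).\label{eq:Psi}
\end{align}
Finally, let $H$ be the event $\{S_i\ne S_j,\ S_k\ne S_l\}$.

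\begin{thm}[Half-duplex covariances; {\cite[Theorem~1]{SF}} with part (b) corrected]\label{thm:main}
In the model of Section~\ref{sec:model}, with $n\ge3$, $m\ge2$, $\theta\ge1$ and $N>0$, suppose that $i\ne j$, $k\ne l$ and $(i,j)\ne(k,l)$. Then
\begin{equation}\label{eq:mean}
\E Y_{ij}=\frac1{m^{n-1}}\sum_A(m-1)^{n-|A|}p_{ij}(A)
\end{equation}
and
\begin{equation}\label{eq:cov}
\begin{split}
\cov(Y_{ij},Y_{kl})={}&\frac{(1-\delta_{jl})(m-1)^2\Phi+(m-1)\Psi}{m^{n-1}}\\
&-\E Y_{ij}\,\E Y_{kl}.
\end{split}
\end{equation}

\noindent(a) If $j\ne k$ and $i\ne l$, then
\[
\E[X_{ij}X_{kl}\mid H,\ S_i=S_k]=\frac{(1-\delta_{jl})\,\Phi}{m^{n-4+\delta_{ik}}}.
\]
For $k=i$, formula \eqref{eq:cov} becomes
\[
\cov(Y_{ij},Y_{il})=\Big(1-\frac1m\Big)^2\frac{\Phi}{m^{n-3}}-\E Y_{ij}\,\E Y_{il}.
\]

\noindent(b) If $k\ne i$ and $M=\prod_{\nu\ne i,k}(m-\delta_{\nu j}-\delta_{\nu l})$, then
\[
\E[X_{ij}X_{kl}\mid H,\ S_i\ne S_k]=\frac{\Psi}{M}
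\]
whenever the condition has positive probability, that is, unless $m=2$ and $j=l$.
\end{thm}
\begin{proof}
We write $Y_{ij}$ and $Y_{kl}$ as sums over the slots and multiply out. See Appendix~\ref{app:main}.
\end{proof}

\begin{rem}\label{rem:compare}
Theorem~\ref{thm:main} compares with the statement printed in \cite{SF} as follows. Appendix~\ref{app:compare} verifies each item.

(i) Part (a) is the same. Part (b) and \eqref{eq:cov} agree with the printed formulas for opposite links, $(k,l)=(j,i)$, and for a common receiver, $j=l$.

(ii) For four distinct nodes the printed formulas contain two errors. The case that $u_j$ uses neither transmitter's slot is given the weight $m-1$ instead of $m-2$, with a matching error in the normalization. Also, the $\Phi$ term of the covariance has a surplus factor $m-1$.

(iii) For a two-hop path ($k=j$ or $l=i$, but not both), the printed sum omits the state of the last node of the path. This node can interfere with the first hop, and the printed formula fails.
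\end{rem}

For Nakagami fading the sums over sets can be carried out. Suppose that each $P_{\nu j}$ is Gamma distributed with integer shape $m_\nu\ge1$ and mean $1/\mu_{\nu j}$. For the link $u_iu_j$ let $a=\theta m_i\mu_{ij}$ and define
\begin{gather*}
g_i(z)=e^{-aN(1-z)},\qquad g_j(z)=0,\\
g_\nu(z)=\Big(1+\frac{a(1-z)}{m_\nu\mu_{\nu j}}\Big)^{-m_\nu},\qquad \nu\ne i,j.
\end{gather*}
Let $h_\nu(y)$ be the corresponding functions for the link $u_ku_l$. For a power series $f$ in $z$ and $y$, let $T[f]$ be the sum of the coefficients of $z^sy^t$ over $0\le s<m_i$ and $0\le t<m_k$.

\begin{cor}[Product form under Nakagami fading]\label{cor:naka}
Under the hypotheses of Theorem~\ref{thm:main} and Nakagami fading with integer shape parameters,
\begin{align*}
\E Y_{ij}&=m^{1-n}\,T\Big[g_i\prod_{\nu\ne i}(m-1+g_\nu)\Big],\\
\Phi&=T\Big[\prod_{\nu\in\{i,k\}}g_\nu h_\nu\prod_{\nu\ne i,j,k,l}(m-1+g_\nu h_\nu)\Big],\\
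\Psi&=(1-\delta_{ik})\,T\Big[g_ih_k\prod_{\nu\ne i,k}(m-2+g_\nu+h_\nu)\Big].
\end{align*}
\end{cor}
\begin{proof}
See Appendix~\ref{app:naka}.
\end{proof}

The first line is a form of the single-link formula of \cite{TV}. Under Rayleigh fading, $T$ is evaluation at $z=y=0$. In general, all series may be truncated modulo $z^{m_i}$ and $y^{m_k}$. For bounded shape parameters, a covariance thus takes two exponentials and $O(n)$ arithmetic operations, whereas the state sums in \cite{SF} have exponentially many terms.

\section{Application to average consensus}\label{sec:consensus}
Let $W=(W_{ij})_{i\ne j}$ be any array of Bernoulli variables, for example $Y$. Its Laplacian $L$ is given by $(Lx)_j=\sum_{i\ne j}W_{ij}(x_j-x_i)$. With independent copies $L_1,L_2,\dots$ of $L$ and a gain $\varepsilon>0$, the consensus iteration is $x^{(t)}=(I_n-\varepsilon L_t)x^{(t-1)}$. Put
\[
G_t=\Pi(I_n-\varepsilon L_t),\qquad R=\E[G_1\otimes G_1].
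\]
Let $r_2^2$ be the spectral radius of $R$, and let $w_2^2$ be its numerical radius $w(R)$, the maximum of $|v^*Rv|$ over complex unit vectors $v$. The matrix $R$ involves only first and second moments of $W$. Since $Y_{ij}^2=Y_{ij}$, Theorem~\ref{thm:main} determines it for $W=Y$.

The following bounds are not new; in \cite{SF} they are adapted from references 14 and 17 of that paper. We include them to show that they are unaffected by the correction, provided $R$ is formed from the true covariances.

\begin{thm}[{\cite[Theorem~2]{SF}}]\label{thm:bounds}
For $t\ge1$, let $D_t$ be the maximum of $\E\norm{\Pi x^{(t)}}^2$ over deterministic initial states with $\norm{x^{(0)}}\le1$. Then
\[
\frac{r_2^t}{\sqrt n}\le\sqrt{D_t}\le\sqrt{2\sqrt{n-1}}\;w_2^t.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For independent fading, $N>0$ and $\theta\ge1$, all half-duplex link covariances in framed slotted ALOHA follow from the occupancy of two fixed slots. This removes the case analysis from the proof in \cite{SF}, corrects part (b) of its statement, and gives a product form for Nakagami fading with integer shapes. We have not recomputed the numerical examples of \cite{SF} and make no claim about how much they change.

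\begin{thebibliography}{10}
\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed. Wiley, 1968.
\bibitem{GHcluster} R.~K. Ganti and M.~Haenggi. Interference and outage in clustered wireless ad hoc networks. \emph{IEEE Trans. Inform. Theory}, 55:4067--4086, 2009.
\bibitem{GH} R.~K. Ganti and M.~Haenggi. Spatial and temporal correlation of the interference in ALOHA ad hoc networks. \emph{IEEE Commun. Lett.}, 13:631--633, 2009.
\bibitem{Pappas} N.~Pappas, A.~Ephremides, and A.~Traganitis. Relay-assisted multiple access with multi-packet reception capability and simultaneous transmission and reception. arXiv:1105.0452, 2011.
\bibitem{Pearcy} C.~Pearcy. An elementary proof of the power inequality for the numerical radius. \emph{Michigan Math. J.}, 13:289--291, 1966.
\bibitem{Schilcher} U.~Schilcher, S.~Toumpis, M.~Haenggi, A.~Crismani, G.~Brandner, and C.~Bettstetter. Interference functionals in Poisson networks. \emph{IEEE Trans. Inform. Theory}, 62:370--383, 2016.
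\bibitem{SF} D.~Schneider and H.~Frey. Analytical derivation of outage correlation in random media access with application to average consensus in wireless networks: Extended paper version. arXiv:2007.09120, 2020.
\bibitem{Talarico} S.~Talarico, M.~C. Valenti, and M.~Di~Renzo. Outage correlation in finite and clustered wireless networks. arXiv:1807.03921, 2018.
\bibitem{TV} D.~Torrieri and M.~C. Valenti. The outage probability of a finite ad hoc network in Nakagami fading. \emph{IEEE Trans. Commun.}, 60:3509--3518, 2012.
\bibitem{WEM} J.~E. Wieselthier, A.~Ephremides, and L.~A. Michaels. An exact analysis and performance evaluation of framed ALOHA with capture. Technical Report ISR TR 1987-13, University of Maryland, 1987.
\end{thebibliography}

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $V_s=\{\nu:S_\nu=s\}$ be the set of nodes in slot $s$. Then
\begin{equation}\label{eq:slots}
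Y_{ij}=\sum_{s=1}^mF_{ij}(V_s),
\end{equation}
and only the term $s=S_i$ can be nonzero. The sets $V_s$ are exchangeable and independent of the powers. Counting the choices of the remaining nodes gives, for disjoint $A$ and $B$,
\begin{align*}
\Pr(V_1=A)&=(m-1)^{n-|A|}/m^n,\\
\Pr(V_1=A,\,V_2=B)&=(m-2)^{n-|A|-|B|}/m^n.
\end{align*}
In particular $\E Y_{ij}=m\,\E F_{ij}(V_1)$ is \eqref{eq:mean}.

The variable $F_{ij}(A)$ depends only on powers with indices in $A\times\{j\}$. Hence
\[
\E[F_{ij}(A)F_{kl}(B)]=p_{ij}(A)\,p_{kl}(B)
\]
if $A\cap B=\emptyset$ or $j\ne l$. If $j=l$, then $i\ne k$ and $F_{ij}(A)F_{kl}(A)=0$, since with $\theta\ge1$ and $N>0$ two successes would imply $P_{ij}>P_{kj}>P_{ij}$.

Now multiply the sums \eqref{eq:slots} for the two links. The $m$ terms with equal slots and the $m(m-1)$ terms with different slots yield
\begin{align}
\E[Y_{ij}Y_{kl};S_i=S_k]&=m\,\E[F_{ij}(V_1)F_{kl}(V_1)]\notag\\
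&=(1-\delta_{jl})\frac{(m-1)^2\,\Phi}{m^{n-1}},\label{eq:same}\\
\E[Y_{ij}Y_{kl};S_i\ne S_k]&=m(m-1)\,\E[F_{ij}(V_1)F_{kl}(V_2)]\notag\\
&=\frac{(m-1)\,\Psi}{m^{n-1}}.\label{eq:diff}
\end{align}
In \eqref{eq:same} we used that only sets $A\subseteq K$ contribute, and that $n=|K|+2$ for $j\ne l$. Adding the two equations proves \eqref{eq:cov}. For $k=i$ we have $\Psi=0$, because disjoint sets cannot both contain $i$. This gives the covariance in (a).

Since $Y_{ij}Y_{kl}=\ind(H)X_{ij}X_{kl}$, the conditional moments are \eqref{eq:same} and \eqref{eq:diff} divided by the probabilities of their conditions. In (a) the quotient is zero if $j=l$. Otherwise $j$ and $l$ are distinct and lie outside $\{i,k\}$, so the divisor is $m^{\delta_{ik}-1}(1-1/m)^2$. In (b) there are $m(m-1)$ choices of $S_i\ne S_k$, after which $H$ leaves $m-\delta_{\nu j}-\delta_{\nu l}$ slots to each $\nu\ne i,k$. So the divisor is $(m-1)M/m^{n-1}$. Both quotients are as stated. \qed

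\subsection{Proof of Corollary~\ref{cor:naka}}\label{app:naka}
Let $i\in A$ and $j\notin A$, and put $Q=N+\sum_{\nu\in A\setminus\{i\}}P_{\nu j}$. As $Q$ is independent of $P_{ij}$, the tail of the Gamma distribution gives
\[
p_{ij}(A)=\sum_{s<m_i}\E\big[e^{-aQ}(aQ)^s/s!\big].
\]
For $0\le z<1$, monotone convergence and the Laplace transform of the Gamma distribution give
\[
\sum_{s\ge0}z^s\,\E\Big[e^{-aQ}\frac{(aQ)^s}{s!}\Big]=\E e^{-a(1-z)Q}=\prod_{\nu\in A}g_\nu(z).
\]
Thus $p_{ij}(A)=T[\prod_{\nu\in A}g_\nu]$. Since $g_j=0$, this also holds if $A$ contains both $i$ and $j$. The two links use different variables, so for $i\in A$ and $k\in B$
\[
p_{ij}(A)\,p_{kl}(B)=T\Big[\prod_{\nu\in A}g_\nu\prod_{\nu\in B}h_\nu\Big].
\]
Multiplying out the three products in the corollary now gives \eqref{eq:mean}, \eqref{eq:Phi} and \eqref{eq:Psi}. (If $j=k$ or $l=i$, both sides of the identity for $\Phi$ vanish.) \qed

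\subsection{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}
We follow the estimates of \cite{SF}. From $L_t\one=0$ we get $G_t=G_t\Pi$. So $\Pi x^{(t)}=Gx^{(0)}$ with $G=G_t\cdots G_1$, and $R^t=\E[G\otimes G]$ by independence. With the standard basis vectors $e_\nu$,
\[
r_2^{2t}\le\norm{R^t}\le\E\norm{G}^2\le\sum_\nu\E\norm{Ge_\nu}^2\le nD_t.
\]
Let $v$ list the entries of $\Pi$, so that $\norm v=\sqrt{n-1}$ and $v^T(x\otimes x)=\norm{\Pi x}^2$. Since $\Pi G=G$, for $\norm x\le1$ we have
\[
\E\norm{Gx}^2=v^TR^t(x\otimes x)\le\sqrt{n-1}\,\norm{R^t}.
\]
Every square matrix $C$ satisfies $\norm C\le2w(C)$ and Berger's power inequality $w(C^t)\le w(C)^t$, see \cite{Pearcy}. Hence $\norm{R^t}\le2w_2^{2t}$. \qed

\subsection{Details on Remark~\ref{rem:compare}}\label{app:compare}
This comparison is not used in the proofs above.

\emph{The printed statement.} In part (a) of \cite[Theorem~1]{SF}, a macro state $c$ corresponds to $A=\{i,k\}\cup\{\nu:c_\nu=1\}\subseteq K$. Its weight $\phi(c)$ is $(m-1)^{|K|-|A|}$, and its coefficients $\alpha$ are $p_{ij}(A)$ and $p_{kl}(A)$. So the sum $\Phi$ there is \eqref{eq:Phi}, and the two versions of part (a) coincide.

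In part (b), a state $c$ with entries in $\{0,1,2\}$ corresponds to
\[
A=\{i\}\cup\{\nu:c_\nu=1\},\quad B=\{k\}\cup\{\nu:c_\nu=2\},
\]
and its coefficients $\beta$ are $p_{ij}(A)$ and $p_{kl}(B)$. The printed conditional moment is $\tilde\Psi/\tilde M$, where $\tilde\Psi$ is a weighted sum of the products of these coefficients. Let $J=\{i,j,k,l\}$.
\begin{itemize}
\item If $|J|\le3$, then $c$ is indexed by $\Nn\setminus J$, each zero entry has weight $m-2$, and $\tilde M=m^{n-|J|}$.
\item If $|J|=4$, then $c$ is indexed by $\Nn\setminus\{i,k\}$, with $c_j\ne1$ and $c_l\ne2$. Each zero entry has weight $m-2$, except that $c_j=0$ has weight $m-1$. Here $\tilde M=m^{n-3}(m-1)$.
\end{itemize}
The value of $\E[Y_{ij}Y_{kl}]$ asserted by \cite[Eq.~(9)]{SF} is
\begin{equation}\label{eq:printed}
\Big(1-\frac1m\Big)^{2-\delta_{kj}\delta_{li}}\Big[\delta_{|J|,4}\frac{(m-1)\Phi}{m^{n-3}}+\kappa\,\frac{\tilde\Psi}{\tilde M}\Big],
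\end{equation}
where $\kappa=(m-1)/m$ if $|J|=4$, $\kappa=(m-2)/(m-1)$ if $j=l$, and $\kappa=1$ otherwise.

\emph{Item (i).} For opposite links, $\Phi=0$, $\Psi=\tilde\Psi$ and $M=\tilde M$. For a common receiver, $j$ lies outside $A\cup B$ in every nonzero term of \eqref{eq:Psi}, so $\Psi=(m-2)\tilde\Psi$ and $M=(m-2)\tilde M$. In both cases the conditional moments agree where they are defined, and \eqref{eq:printed} equals $(m-1)\Psi/m^{n-1}$, as in \eqref{eq:cov}.

\emph{Item (ii).} Take $m=3$, $\theta=1$, $N=1/2$, $n=4$ and the links $u_1u_2$ and $u_3u_4$. Let all powers equal $1$, as on a regular tetrahedron without fading. Then a link succeeds exactly when its transmitter is alone in its slot, so $\E Y_{12}=\E Y_{34}=8/27$. Of the $81$ slot assignments, $24$ satisfy $H$ and $S_1\ne S_3$, and in $6$ of these both links succeed. The conditional moment is therefore $1/4$, and
\[
\cov(Y_{12},Y_{34})=\frac6{81}-\frac{64}{729}=-\frac{10}{729}.
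\]
In the printed formulas $\Phi=0$, and only $c_2=c_4=0$ contributes to $\tilde\Psi$. They give the conditional moment $\tilde\Psi/\tilde M=2/6$ and the covariance $8/81-64/729=8/729$.

To isolate the second error, raise $P_{12}$ and $P_{34}$ to $3$. Then $X_{12}=X_{34}=1$ always, so $Y_{12}=\ind(S_1\ne S_2)$ and $Y_{34}=\ind(S_3\ne S_4)$ are independent. But $\Phi=\tilde\Psi/\tilde M=1$, so the printed covariance is $\frac49(\frac23+\frac23)-\frac49=\frac4{27}$.

\emph{Item (iii).} Keep $m$, $\theta$ and $N$, and take $n=3$, all powers equal to $1$, and the links $u_1u_2$ and $u_2u_3$. Given $S_1\ne S_2$ and $S_2\ne S_3$, we have $X_{23}=1$ and $X_{12}=\ind(S_3\ne S_1)$. The conditional moment is therefore $1/2$. The printed formula has $\tilde M=1$ and a single term, whose first coefficient refers to an entry $c_3$ that is not summed over. Whichever value is assigned to $c_3$, the result is $0$ or $1$. Exchanging the two links gives the case $l=i$.

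None of these examples has a tie at the threshold. The discrepancies therefore persist under Nakagami fading with the same mean powers and sufficiently large shape parameters.

\end{document}
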